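# LEARNING IN KLEIN GEOMETRIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Pęski's model of learning, a language is a group of transformations and a theory is a list of forbidden patterns. This paper determines which homogeneous spaces of real linear algebraic groups have the property that every informative theory implies a finite informative one. They are exactly the spaces in which some transformation fixes a point and contracts all directions at it. The same condition is necessary and sufficient for Gallai's colouring theorem, and for the multidimensional Szemerédi theorem, to hold in the space. When it fails, there are $n$-point sets whose Ramsey subsets all have $O(\sqrt n)$ points. For reductive groups, the spaces that satisfy the condition are precisely the flag varieties.

## 1. Introduction

A law saves effort because one statement covers many situations. Which situations it covers depends on the language. If the language can name a particular length, a law about triangles of one size says nothing about larger triangles. If the language knows only ratios, the law covers all sizes at once. This paper shows that, in a large class of languages, the absence of a scale is exactly what allows finitely many laws to do the work of infinitely many.

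The framework is due to Pęski (n.d.), who compares two qualities of a theory.

- It is *informative* if it allows almost all outcomes to be predicted.
- It is *brief* if it consists of finitely many statements.

Say that a language has *no trade-off* if each informative theory implies one that is both informative and brief. Pęski finds a sufficient condition, tightness, and verifies it for products and graphs. He observes that the language of time is not tight. He also links his definition of a language to Klein's Erlangen Program. His theorems, however, require an approximation by finite groups that the classical geometries do not have.

**1.1. Language.** The languages studied here are the spaces $G/H$, where $G$ is a linear algebraic group and $H$ is an algebraic subgroup. They include Euclidean, hyperbolic, affine, conformal and projective geometry. The groups need not be reductive, solvable or split.

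**1.2. Learning.** A decision maker meets points one at a time and predicts an outcome at each. She knows that no copy of a listed pattern occurs. This knowledge helps only if copies of the pattern's support are hard to avoid, which brings in Ramsey theory.

**1.3. Results.** A *dilation* is a one-parameter algebraic group that fixes a point and contracts every tangent direction there, possibly at different rates. Theorems 1 and 2 divide all geometries into two classes.

- If there is a dilation, every finite set has the density Ramsey property. With binary outcomes, any single pattern is informative. There is no trade-off.
- If there is none, even the colouring property fails, and it fails for every sizeable subset of some large configuration. There is an informative theory with no brief informative consequence.

Most of the work goes into the second statement.

**1.4. Applications.** The criterion is easy to check.

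*Classification of languages.* If $G$ is reductive, there is no trade-off exactly when $H$ is parabolic.

*Choice of units.* Suppose that several quantities are measured from arbitrary origins in arbitrary basic units. There is no trade-off exactly when no nonconstant monomial in the quantities is dimensionless.

*Binary relations.* Theories about ordered pairs of distinct points face the trade-off in every geometry.

**1.5. Related literature.** For homotheties of $\mathbb R^n$, the first statement above is the theorem of Furstenberg and Katznelson (1978). I derive the general case from the nilpotent recurrence theorem of Leibman (1998).

The second statement uses two known ideas. Erdős et al. (1973), following Rado, turn an inhomogeneous linear identity into a colouring. Pálvölgyi (2026) obtains such an identity from a derivation of $\mathbb R$, and uses it to construct a cyclic heptagon that is not Euclidean Ramsey. The new steps are a version of this construction for arbitrary tensor fields, a way to compose two identities across a fibration, and a proof that these constructions reach every geometry without a dilation. Section 6 continues the comparison.

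## 2. Language

**2.1. Examples.**

*Time.* The instances are real numbers and $G$ consists of the shifts $x\mapsto x+b$. A pattern may refer to a delay of one day. If $G$ also contains the maps $x\mapsto ax$, a pattern may refer only to ratios of delays.

*Markets.* An instance is a price and a quantity. A change in the unit of the good acts by $(p,q)\mapsto(tp,q/t)$. The group $G$ is generated by these maps and the translations.

*Space.* The instances are points of the plane. The group may consist of the rigid motions, the similarities, or the affine maps of determinant one. The last choice gives the *equi-affine plane*.

**2.2. Algebraic definition of language.** A *language* is a transitive action of a group $G$ on an infinite set $X$. A *copy* of $S\subseteq X$ is a set $gS$ with $g\in G$.

Let $Y$ be a finite set of outcomes. A *model* is a map $\theta:X\to Y$. A *pattern* is a pair $(S,\tau)$ with $S\subseteq X$ finite and $\tau:S\to Y$. The model $\theta$ *omits* it if no $g\in G$ satisfies $\theta(gs)=\tau(s)$ for all $s\in S$.

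A *theory* $T$ is a set of patterns, and $\mathcal M(T)$ is the set of models that omit all of them. Theories are assumed consistent, that is, $\mathcal M(T)\ne\varnothing$. A theory is *brief* if it is finite. It *implies* $T'$ if $\mathcal M(T)\subseteq\mathcal M(T')$.

**2.3. Geometries.** Fix a field $K$ of characteristic zero and of infinite transcendence degree over $\mathbb Q$. The main case is $K=\mathbb R$. The fields $\mathbb C$ and $\mathbb Q_p$ qualify, as do many countable fields. Let $\bar K$ be an algebraic closure.

Algebraic groups are written in bold and their Lie algebras in Gothic. The letters $G,H,P,Q$ denote the groups of $K$-points of $\mathbf G,\mathbf H,\mathbf P,\mathbf Q$. Characters and weights are taken over $\bar K$.

**Definition 1.** Let $\mathbf G$ be a connected linear algebraic $K$-group and $\mathbf H$ a proper closed $K$-subgroup. Let $o$ be the base point of the variety $\mathbf X=\mathbf G/\mathbf H$. The action of $G$ on $X=Go\cong G/H$ is called a *geometry*.

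**Definition 2.** A *dilation* is a $K$-homomorphism $\delta:\mathbb G_m\to\mathbf H$ such that every eigenvalue of $\delta(t)$ on the tangent space $\mathfrak g/\mathfrak h$ is a positive power of $t$.

**Lemma 1.** *Let $\mathbf T\subseteq\mathbf H$ be a $K$-torus. If some real linear form on its character lattice is positive on all weights of $\mathfrak g/\mathfrak h$, then there is a dilation.*

*For $K=\mathbb R$, there is a dilation if and only if some $h\in H$ acts on $\mathfrak g/\mathfrak h$ with spectral radius less than one.*

*Proof.* Positivity is an open condition, so the form can be taken integral. It is then a cocharacter of $\mathbf T$ over $\bar K$. The set of weights is Galois stable, so the sum of the Galois conjugates of this cocharacter is a dilation.

For the second claim, a dilation gives $h=\delta(1/2)$. Conversely, replace $h$ by a power of its semisimple part, so that it lies in an $\mathbb R$-torus of $\mathbf H$. Then use the form $\mu\mapsto-\log|\mu(h)|$. □

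I use the following standard facts in characteristic zero (Borel 1991; Mostow 1956).

- A connected linear group is unirational over its field of definition, so its rational points are Zariski dense. It has a maximal torus defined over that field.
- Such a group is the semidirect product of its unipotent radical and a reductive *Levi subgroup*, again defined over that field. Rational representations of reductive groups are completely reducible.
- Unipotent groups are connected. The quotient of a unipotent $K$-group by a closed $K$-subgroup is affine, and its $K$-points lift to the group.

## 3. Learning

**3.1. Model.** The decision maker meets distinct instances $x_1,x_2,\dots$. In period $n$ she predicts $\theta(x_n)$, possibly at random, and then observes it.

**Definition 3.** A theory $T$ is *informative* if, for some sequence of instances and some learning rule, the expected number of mistakes in the first $n$ periods is $o(n)$, uniformly over $\theta\in\mathcal M(T)$.

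This is Pęski's sufficiency for deduction. A language has *no trade-off* if, for every finite $Y$, each informative theory implies a brief informative theory.

**3.2. Entropy characterization.** For a finite nonempty $A\subseteq X$, let $\mathcal M(A;T)$ be the set of restrictions to $A$ of models of $T$. Put
$$\mathcal E(A;T)=\frac{\log_2|\mathcal M(A;T)|}{|A|},\qquad \mathcal E(T)=\inf_A\mathcal E(A;T).$$

**Proposition 1.** *In any language, $T$ is informative if and only if $\mathcal E(T)=0$.*

Pęski proves this under his assumption of finite approximation, which he calls local generation. Appendix A gives a proof without it.

## 4. Main results

**4.1. Generic sets.**

**Definition 4.** A finite set $S\subseteq X$ is *Ramsey* if every colouring of $X$ with finitely many colours has a monochromatic copy of $S$. It is *generic* if, for every $\varepsilon>0$, there is a finite nonempty $U\subseteq X$ such that each subset of $U$ with at least $\varepsilon|U|$ elements contains a copy of $S$.

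Generic sets are Ramsey, and both properties pass to subsets and copies. Pęski also requires $U$ to be a local set. In his setting this makes no difference, by averaging.

The *tightness* $t(G)$ is the largest $t$ such that every finite $A\subseteq X$ has a generic subset with at least $t|A|$ elements. The language is *tight* if $t(G)>0$.

**Proposition 2.** *In any language, the following hold.*

1. *If $Y=\{0,1\}$, a theory that contains a pattern with generic support is informative.*
2. *There is no trade-off if and only if the language is tight. If it is not tight, the trade-off occurs already for $Y=\{0,1\}$.*

For locally generated languages, part 1 and the sufficiency of tightness are due to Pęski. The proof is in Appendix A.

**4.2. Classification.** Call a language *sparse* if there is a constant $C$ such that, for every $n$, some $n$-point set has no Ramsey subset with more than $C\sqrt n$ points.

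**Theorem 1.** *Let $X$ be a geometry.*

*(A) If it has a dilation, every finite subset of $X$ is generic.*

*(B) If it has no dilation, it is sparse.*

Part (A) is proved in Appendix B and part (B) in Appendix D. In particular, the tightness of a geometry is either $0$ or $1$.

**Theorem 2.** *For a geometry, the following are equivalent.*

1. *There is a dilation.*
2. *Every finite set is generic.*
3. *Every finite set is Ramsey.*
4. *There is a number $d$ such that, under every finite colouring, every finite set has a copy with at most $d$ colours.*
5. *The language is tight.*
6. *The language has no trade-off.*
7. *Every nonempty theory with $Y=\{0,1\}$ is informative.*

*Proof.* Theorem 1(A) gives (1)⇒(2). The implications (2)⇒(3)⇒(4) and (2)⇒(5) are immediate. Proposition 2 gives (5)⇔(6) and (2)⇒(7).

Suppose that (1) fails, and let $U$ be an $n$-point set as in Theorem 1(B). Its generic subsets have at most $C\sqrt n$ points, so (5) fails.

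For each non-Ramsey subset of $U$, choose a colouring with no monochromatic copy of it. Under the product of these colourings, every copy of $U$ has at least $\sqrt n/C$ colours. So (4) fails.

Finally, let $S$ be non-generic. For some $\varepsilon>0$, each finite $A$ has a subset $B$ with $|B|\ge\varepsilon|A|$ that contains no copy of $S$. The indicator of any subset of $B$ omits the constant pattern $(S,1)$. The theory $\{(S,1)\}$ therefore has entropy at least $\varepsilon$, and (7) fails. □

**4.3. Geometries without a dilation.** All colourings behind Theorem 1(B) come from the next lemma, which is essentially due to Erdős et al. (1973).

**Lemma 2.** *Let $x_1,\dots,x_m\in X$, $F:X\to\bar K$ and $c_1,\dots,c_m\in\bar K$. Suppose that $\sum_ic_i=0$ and $\sum_ic_iF(gx_i)=1$ for all $g\in G$. Then $\{x_1,\dots,x_m\}$ is not Ramsey.*

*Proof.* Choose a $\mathbb Q$-linear map $\pi:\bar K\to\mathbb Q$ with $\pi(1)=1/2$. Cut $\mathbb R/\mathbb Z$ into $2m$ equal half-open arcs. Colour $x$ by the list of arcs that contain $\pi(c_1F(x)),\dots,\pi(c_mF(x))$. For every $g$,
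$$\tfrac12=\sum_i\big[\pi(c_iF(gx_i))-\pi(c_iF(gx_1))\big].$$
If all $gx_i$ had one colour, each term would be at distance less than $1/(2m)$ from an integer. This is impossible. □

The equi-affine plane shows where such identities come from. Let $\partial$ be a derivation of the field $\mathbb R$, that is, an additive map with $\partial(ab)=a\,\partial b+b\,\partial a$. For $s=(x,y)$, put $F(s)=x\,\partial y-y\,\partial x$. If $g$ is an affine map of determinant one, then $F(gs)-F(s)$ is a linear combination of
$$1,\ x,\ y,\ x^2,\ xy,\ y^2,\ \partial x,\ \partial y,$$
with coefficients that depend only on $g$.

Take nine points with algebraically independent coordinates. The values of $\partial$ on these coordinates can be prescribed freely. Choose them so that $F$ and the eight listed functions are linearly independent on the nine points. Some weights $c_i$ then annihilate the eight functions and give $F$ the value $1$. By Lemma 2, the nine points are not Ramsey.

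In general, suppose that a variety is defined over a subfield $k\subseteq K$, and that $\partial$ is a derivation of $K$ that vanishes on $k$. Applying $\partial$ to the coordinates of a $K$-point $x$ gives a tangent vector $\partial x$ at $x$. Call a tuple in $X^N$ *$k$-independent* if it lies on no proper closed $k$-subvariety of $\mathbf X^N$.

A *tensor field* means a nonzero regular field of $r$-linear forms on the tangent spaces of $\mathbf X$, defined over $\bar K$, with $r\ge1$.

**Proposition 3.** *Let $\mathbf L$ be a Levi subgroup of $\mathbf G$, let $\chi$ be a character of $\mathbf G$, and let $\omega$ be a tensor field with $l^*\omega=\chi(l)\omega$ for $l\in\mathbf L$. There is an integer $m$ such that the following holds for every sufficiently large finitely generated field $k\subseteq K$ and every $N\ge m$.*

*There are $k$-independent tuples $(z_1,\dots,z_N)\in X^N$. For each of them there are $k$-derivations $\partial_1,\dots,\partial_r$ of $K$ such that the function*
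$$F(x)=\omega_x(\partial_1x,\dots,\partial_rx)$$
*has this property: for every $m$-element set $I$ of indices, there are $c_i^I\in\bar K$ with*
$$\sum_{i\in I}c^I_i=0,\qquad\sum_{i\in I}c^I_iF(gz_i)=\chi(g)\quad\text{for all }g\in G.\tag{4.1}$$

**Corollary 1.** *If $\mathbf X$ has an $\mathbf L$-invariant tensor field, then for some $m$ there are arbitrarily large sets with no Ramsey subset of size $m$. For $K=\mathbb R$, almost every $m$-point set is non-Ramsey.*

*Proof.* Apply Lemma 2 to (4.1) with $\chi=1$. The tuples that are not $k$-independent lie on countably many proper subvarieties, so over $\mathbb R$ they form a null set. □

Corollary 1 does not cover all geometries without a dilation. Let $\mathbf H\subset\mathrm{SL}_4$ consist of the upper triangular matrices with zero superdiagonal. There is no dilation, by Section 5.1. An invariant tensor field would give a multilinear form on $\mathfrak g$ of weight zero that is killed by the root vectors $e_{13},e_{14},e_{24}$. It would then be killed by the opposite root vectors, and so by all of $\mathfrak g$. Its kernel would be an ideal containing $\mathfrak h$, which forces the form to vanish.

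The remedy is to work in two stages. Identity (4.1) recovers a character from points in one fibre of $\mathbf G/\mathbf H\to\mathbf G/\mathbf P$. That character can cancel the distortion of volume on the base.

**Proposition 4.** *Let $\mathbf H\subsetneq\mathbf P\subseteq\mathbf G$, where $\mathbf P$ is a connected $K$-subgroup. Let $\Delta$ be the determinant of the action of $\mathbf P$ on $\mathfrak g/\mathfrak p$. Suppose that, for some integer $a\ge1$, the variety $\mathbf P/\mathbf H$ has a tensor field with $l^*\omega=\Delta(l)^{-a}\omega$ for all $l$ in a Levi subgroup of $\mathbf P$. Then $X$ is sparse.*

Propositions 3 and 4 are proved in Appendix C. Appendix D shows that if these obstructions apply neither to $\mathbf G$ nor to any group between $\mathbf H$ and $\mathbf G$, then there is a dilation.

## 5. Tightness of various languages

**5.1. Reductive groups.**

**Corollary 2.** *If $\mathbf G$ is reductive, the conditions of Theorem 2 hold if and only if $\mathbf H$ is parabolic, that is, $\mathbf X$ is projective.*

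*Proof.* If $\delta$ is a dilation, then $\mathfrak h$ contains all $\delta$-weight spaces of $\mathfrak g$ of nonpositive weight. Their sum is the Lie algebra of a parabolic subgroup.

Conversely, let $\mathbf H$ be parabolic. Choose a maximal $K$-torus of $\mathbf H$ and, over $\bar K$, a Borel subgroup between it and $\mathbf H$. All weights of $\mathfrak g/\mathfrak h$ are negative roots, so Lemma 1 applies. □

Thus projective spaces, Grassmannians and the conformal sphere are tight. The round sphere, hyperbolic space, and $\mathbb R^n\setminus\{0\}$ under $\mathrm{GL}_n$ are not.

**5.2. Affine groups and units.** Let $\mathbf H\subseteq\mathrm{GL}_n$ be a connected real algebraic group, and let $G=H\ltimes\mathbb R^n$ act on $\mathbb R^n$. By Lemma 1, the language is tight if and only if $H$ contains a matrix of spectral radius less than one. Similarity geometry is tight. Euclidean, Minkowski and equi-affine geometry are not.

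Suppose that $\mathbf H$ is the torus of changes of basic units, and that the $i$th coordinate has dimension vector $a_i\in\mathbb Z^d$. By Gordan's theorem of the alternative, a dilation exists unless $\sum_in_ia_i=0$ for some nonnegative integers $n_i$, not all zero. This is the criterion stated in Section 1.4.

*Time* becomes tight once the unit of time is arbitrary. *Markets* is not tight, because $pq$ does not depend on the unit of the good. It becomes tight once the currency unit is arbitrary as well.

**5.3. Pairs.**

**Corollary 3.** *For any geometry and any distinct $x,y\in X$, the action of $G$ on the orbit of $(x,y)$ is not tight.*

*Proof.* This orbit is a geometry. A dilation $\delta$ for it would be a dilation of $\mathbf X$ at both $x$ and $y$. Let $\mathbf N$ be the unipotent group attached to $\delta$ in Appendix B. The orbits $\mathbf Nx$ and $\mathbf Ny$ are both open, so $y=ux$ for some $u\in\mathbf N$. Then $y=\delta(t)u\delta(t)^{-1}x$ for all $t\ne0$. The right side extends to $t=0$ with value $x$, a contradiction. □

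By contrast, Pęski shows that ordered pairs from an unstructured set form a tight language.

## 6. Relation to Ramsey theory

Gallai's theorem says that every finite subset of $\mathbb R^n$ is Ramsey for the group of homotheties (see Graham, Rothschild and Spencer 1990). Furstenberg and Katznelson (1978) prove its density version. Bergelson and Leibman (1996) allow different positive powers of the scale in different coordinates, and Leibman (1998) allows nilpotent groups of translations.

Theorem 2 shows that this line of results is exhaustive among algebraic geometries. If every finite set is Ramsey, then the geometry has a Zariski open chart with nilpotent translations and a dilation, and Leibman's theorem accounts for the Ramsey property.

The negative results that I know concern particular groups or configurations. Kovač (2023) colours the plane with no monochromatic rectangle of area one. Pálvölgyi (2026) treats congruent copies in Euclidean spaces of growing dimension, and OpenAI (2026) classifies the Ramsey sets of that setting by a tensor condition over the coordinate field. Those papers ask which sets are Ramsey for a given notion of copy. Here the group varies, and I know of no earlier classification of this kind.

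Small configurations can still be Ramsey in a sparse geometry. Every triangle is Ramsey in the equi-affine plane (Graham 1980), while almost no nine-point set is.

## 7. Comments and conclusion

For a geometry, brevity, the colouring theorem and the density theorem are all decided by the action of one stabilizer on one tangent space.

Connectedness of $\mathbf G$ is only a convenience. If $G_0$ is normal of finite index in $G$, the $G$-copies of $S$ are the $G_0$-copies of finitely many sets $g_iS$. Each $g_iS$ is Ramsey or generic for $G_0$ exactly when $S$ is. Product colourings and successive passage to subsets then show that the two groups have the same Ramsey sets and the same generic sets. So adding reflections, or requiring that orientation be preserved, changes nothing.

Some limits are real. The proof of Theorem 1(A) works over every field of characteristic zero, but the proof of (B) needs transcendental elements and says nothing about $K=\mathbb Q$. Non-algebraic Lie groups, such as scalings with irrational exponents, are not covered. The colourings need not be measurable. Finally, I do not know whether $C\sqrt n$ can always be replaced by a constant, as it can in Corollary 1.

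## References

Bass, H. (1972): "The Degree of Polynomial Growth of Finitely Generated Nilpotent Groups," *Proceedings of the London Mathematical Society*, 25, 603–614.

Bergelson, V., and A. Leibman (1996): "Polynomial Extensions of van der Waerden's and Szemerédi's Theorems," *Journal of the American Mathematical Society*, 9, 725–753.

Borel, A. (1991): *Linear Algebraic Groups*, 2nd ed. Springer, New York.

Borel, A., and J. Tits (1971): "Éléments unipotents et sous-groupes paraboliques de groupes réductifs. I," *Inventiones Mathematicae*, 12, 95–104.

Erdős, P., R. L. Graham, P. Montgomery, B. L. Rothschild, J. Spencer, and E. G. Straus (1973): "Euclidean Ramsey Theorems. I," *Journal of Combinatorial Theory A*, 14, 341–363.

Furstenberg, H., and Y. Katznelson (1978): "An Ergodic Szemerédi Theorem for Commuting Transformations," *Journal d'Analyse Mathématique*, 34, 275–291.

Graham, R. L. (1980): "On Partitions of $\mathbb E^n$," *Journal of Combinatorial Theory A*, 28, 89–97.

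Graham, R. L., B. L. Rothschild, and J. H. Spencer (1990): *Ramsey Theory*, 2nd ed. Wiley, New York.

Kovač, V. (2023): "Coloring and Density Theorems for Configurations of a Given Volume," arXiv:2309.09973.

Leibman, A. (1998): "Multiple Recurrence Theorem for Measure Preserving Actions of a Nilpotent Group," *Geometric and Functional Analysis*, 8, 853–931.

Mostow, G. D. (1956): "Fully Reducible Subgroups of Algebraic Groups," *American Journal of Mathematics*, 78, 200–221.

Neumann, P. M. (1976): "The Structure of Finitary Permutation Groups," *Archiv der Mathematik*, 27, 3–17.

OpenAI (2026): "A Classification of Finite Euclidean Ramsey Configurations," preprint, github.com/openai/math.

Pálvölgyi, D. (2026): "A Cyclic Non-Ramsey Heptagon," arXiv:2609.23327.

Pęski, M. (n.d.): "Learning Through Theories," working paper, University of Chicago.

Sauer, N. (1972): "On the Density of Families of Sets," *Journal of Combinatorial Theory A*, 13, 145–147.

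Shelah, S. (1972): "A Combinatorial Problem; Stability and Order for Models and Theories in Infinitary Languages," *Pacific Journal of Mathematics*, 41, 247–261.

Zorin-Kranich, P. (2012): "A Nilpotent IP Polynomial Multiple Recurrence Theorem," arXiv:1206.0287.

## Appendix A. Entropy and tightness

Let $h_2$ be the binary entropy function. Recall that $\sum_{i\le cn}\binom ni\le2^{h_2(c)n}$ for $c\le1/2$.

**A.1. Proof of Proposition 1.** Suppose that $T$ is informative. Replace each random prediction by its most likely value. This at most doubles the expected number of mistakes. Under a deterministic rule, the first $n$ outcomes can be reconstructed from the dates of the mistakes and the outcomes at those dates. Hence $|\mathcal M(\{x_1,\dots,x_n\};T)|=2^{o(n)}$, and $\mathcal E(T)=0$.

Conversely, choose $A_j$ with $\mathcal E(A_j;T)\to0$. In a transitive action on an infinite set, any finite set can be moved off any other (Neumann 1976). So the instances can be listed in disjoint blocks, with $j|A_{j+1}|$ copies of $A_j$ at stage $j$.

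Within each block use the halving rule: predict the most common outcome among the restrictions to that block that agree with the observations made in it. Each mistake at least halves the number of these restrictions. The fraction of mistakes on a copy of $A_j$ is therefore at most $\mathcal E(A_j;T)$. During stage $j+1$, an unfinished block takes up at most a fraction $1/j$ of the elapsed time. So the number of mistakes is uniformly $o(n)$. □

**A.2. Proof of Proposition 2.** Call a finite set $S$ *shattered* if, for some $y\in Y$, every subset of $S$ has the form $S\cap\theta^{-1}(y)$ with $\theta\in\mathcal M(T)$. This property passes to subsets and copies.

Suppose that $e=\mathcal E(T)>0$. Choose $c\in(0,1/2)$ with $h_2(c)<e/|Y|$. For each finite $A$, there is $y$ such that the sets $A\cap\theta^{-1}(y)$ take at least $2^{e|A|/|Y|}$ values. By the lemma of Sauer (1972) and Shelah (1972), $A$ has a shattered subset with at least $c|A|$ elements. It follows that every generic set is shattered.

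With binary outcomes, the support of a pattern in $T$ is not shattered. This proves part 1. For any $Y$, it also follows that
$$\mathcal E(T)>0\ \Longrightarrow\ \mathcal E(T)\ge t(G).\tag{A.1}$$

Let the language be tight and $T$ informative. Choose $A$ with $\mathcal E(A;T)<t(G)$. Let $T'$ consist of the patterns $(A,\tau)$ with $\tau\notin\mathcal M(A;T)$. Then $T'$ is brief, $T$ implies $T'$, and $\mathcal E(T')<t(G)$. By (A.1), $T'$ is informative.

Now let $t(G)=0$ and $Y=\{0,1\}$. Let $T$ consist of all constant patterns $(S,1)$ with $S$ non-generic. The zero function is a model. For each $\varepsilon\in(0,1/2)$, some nonempty $A$ has no generic subset larger than $\varepsilon|A|$, and then $\mathcal E(A;T)\le h_2(\varepsilon)$. So $T$ is informative.

Suppose that $T$ implies $T'=\{(S_i,\tau_i):i\le n\}$, and put $S_i'=\tau_i^{-1}(1)$. The indicator of $S_i'$ violates $T'$, so it violates $T$. Hence $S_i'$ is non-generic. There is thus $\varepsilon_i>0$ such that every finite set has a subset of relative size at least $\varepsilon_i$ with no copy of $S_i'$.

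Passing to such subsets $n$ times, we find in each finite $A$ a set $B$ with $|B|\ge\varepsilon_1\cdots\varepsilon_n|A|$ and no copy of any $S_i'$. The indicator of every subset of $B$ is a model of $T'$. So $\mathcal E(T')>0$. □

## Appendix B. Proof of Theorem 1(A)

The following is a consequence of the main theorem of Leibman (1998). See also Zorin-Kranich (2012, Theorem 1.1).

**Leibman's theorem.** *Let a nilpotent group generated by $\gamma_1,\dots,\gamma_d$ act on a probability space and preserve its measure $\mu$. Let $b_i(n)=\gamma_1^{p_{i1}(n)}\cdots\gamma_d^{p_{id}(n)}$ for $i\le m$, where the $p_{ij}$ are integer polynomials that vanish at $0$. If $\mu(A)>0$, then $\mu\big(\bigcap_ib_i(n)A\big)>0$ for some $n\ge1$.*

**B.1. A nilpotent chart.** Let $\mathfrak g_w$ be the weight spaces of the dilation $\delta$, and put $\mathfrak n=\bigoplus_{w>0}\mathfrak g_w$. In a faithful representation, the elements of $\mathfrak n$ raise $\delta$-weights. So $\mathbf N=\exp\mathfrak n$ is a unipotent $K$-subgroup. Since $\mathfrak n+\mathfrak h=\mathfrak g$, the orbit $\mathbf No$ is Zariski open in $\mathbf X$.

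Let $S\subseteq X$ be finite. The condition $gS\subseteq\mathbf No$ defines a nonempty open subset of $\mathbf G$, which has a $K$-point. After replacing $S$ by a copy, we may therefore write
$$S=\Big\{\exp\Big(\sum_{w>0}v_{iw}\Big)o:\ i\le m\Big\},$$
with $K$-rational $v_{iw}\in\mathfrak g_w$. Put $a_i(t)=\exp(\sum_wt^wv_{iw})$. For $t\ne0$, we have $\{a_i(t)o:i\le m\}=\delta(t)S$.

The $v_{iw}$ generate a finite-dimensional nilpotent Lie algebra over $\mathbb Q$. Take a Malcev basis $e_1,\dots,e_d$ of it. In coordinates of the second kind, $a_i(t)=\prod_j\exp(q_{ij}(t)e_j)$, where $q_{ij}\in\mathbb Q[t]$ and $q_{ij}(0)=0$. Choose an integer $M\ge1$ such that all polynomials $q_{ij}(Mt)$ have integer coefficients. Then $b_i(n)=a_i(Mn)$ has the form required by Leibman's theorem, in the nilpotent group $\Gamma$ generated by the elements $\gamma_j=\exp e_j$.

**B.2. From the chart to the group.** Let $B_r$ be the ball of radius $r$ in a word metric on $\Gamma$. By Bass (1972), $|B_r|$ lies between two positive multiples of a fixed power of $r$. Hence $|B_{3r}|/|B_r|$ is bounded, and $|B_{3r+3}|/|B_{3r}|\to1$ along a subsequence.

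Suppose that $S$ is not generic. Then, for some $\varepsilon>0$ and every $r$, there is $D_r\subseteq B_ro$ with $|D_r|\ge\varepsilon|B_ro|$ that contains no copy of $S$. Put $h_r=|B_{2r}\cap H|$. Under $\gamma\mapsto\gamma o$, each point of $B_ro$ has at most $h_r$ preimages in $B_r$ and at least $h_r$ preimages in $B_{3r}$. So the set $E_r=\{\gamma\in B_{3r}:\gamma o\in D_r\}$ satisfies
$$|E_r|\ge\varepsilon h_r|B_ro|\ge\varepsilon|B_r|\ge\varepsilon'|B_{3r}|,$$
with $\varepsilon'>0$ independent of $r$.

Let $\mu_r$ be the law of the random set $\gamma^{-1}E_r$, where $\gamma$ is uniform on $B_{3r}$. Let $\mu$ be a weak limit point of these laws on $\{0,1\}^\Gamma$ along the subsequence above. It is invariant under left translation, because $B_{3r}\gamma_j^{\pm1}\subseteq B_{3r+1}$. The clopen set $A=\{E:1\in E\}$ has measure at least $\varepsilon'$.

By Leibman's theorem, for some $n\ge1$ the clopen set $\{E:b_1(n),\dots,b_m(n)\in E\}$ has positive $\mu$-measure. It then has positive $\mu_r$-measure for some $r$. So there is $\gamma$ with $\gamma b_i(n)\in E_r$ for all $i$. This gives $\gamma\delta(Mn)S\subseteq D_r$, a contradiction. □

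## Appendix C. Derivations

**C.1. Preliminaries.** Let $k\subseteq K$ be a finitely generated field of definition for $\mathbf G$ and $\mathbf H$. A $k$-derivation $\partial$ of $K$ gives a $k$-algebra map $K\to K[\epsilon]/(\epsilon^2)$, $b\mapsto b+\epsilon\,\partial b$. This defines the tangent vector $\partial x$ without coordinates. It also gives $\partial(f(x))=df(\partial x)$ for every $k$-morphism $f$. For the action map, this reads
$$\partial(gx)=g_*\big(\partial x+\xi(x)\big),\qquad \xi=g^{-1}\partial g\in\mathfrak g,\tag{C.1}$$
where $\xi(x)$ is the value at $x$ of the vector field generated by $\xi$.

There are $k$-independent tuples in $X^N$. Indeed, take a dominant $k$-rational map from an affine space to $\mathbf G^N$. Evaluate it at elements of $K$ that are algebraically independent over $k$, and apply the resulting group elements to $o$. This is the only use of the assumption on transcendence degree.

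A $k$-independent tuple $z$ embeds the function field $k(\mathbf X^N)$ in $K$. A $K$-rational tangent vector at $z$ is a $k$-derivation from this field to $K$. In characteristic zero it extends to all of $K$. Hence *the vectors $\partial z_1,\dots,\partial z_N$ can be prescribed to be any $K$-rational tangent vectors.*

**C.2. Proof of Proposition 3.** Let $\mathbf E$ be the direct sum of $r$ copies of the tangent bundle of $\mathbf X$. Tensor fields of degree $r$ are regular functions on $\mathbf E$, and $\mathbf G$ acts locally finitely on regular functions. So the $\bar K$-span $W$ of the fields $g^*\omega$ is a finite-dimensional rational module.

Let $\mathbf R$ be the unipotent radical of $\mathbf G$. There is a nonzero $\mathbf R$-invariant linear form $\ell$ on $W$. For $g=lu$ with $l\in\mathbf L$ and $u\in\mathbf R$, we have $g^*\omega=\chi(g)u^*\omega$. Thus $\ell(g^*\omega)=\chi(g)\ell(\omega)$. It follows that $\ell(\omega)\ne0$, and we normalize so that $\ell(g^*\omega)=\chi(g)$.

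For $\psi\in W$ and $\xi=(\xi_1,\dots,\xi_r)\in\mathfrak g^r$, define a function on $\mathbf E$ by
$$f_{\psi,\xi}(x,v_1,\dots,v_r)=\psi_x\big(v_1+\xi_1(x),\dots,v_r+\xi_r(x)\big).$$
Let $V$ be the span of these functions and the constant $1$. Multilinear expansion shows that $m=\dim V$ is finite.

Each $f\in V$ is polynomial on the fibres of $\mathbf E$, and its homogeneous part of degree $r$ lies in $W$. Let $\Lambda(f)$ be the value of $\ell$ on that part. Since $r\ge1$,
$$\Lambda(1)=0,\qquad\Lambda(f_{g^*\omega,\xi})=\chi(g).\tag{C.2}$$

Let $f_1,\dots,f_m$ be a basis of $V$. Then $D(e_1,\dots,e_m)=\det(f_i(e_j))$ is a nonzero regular function on $\mathbf E^m$. The points of $\mathbf X^m$ over which $D$ vanishes identically form a proper closed set. The union of its Galois conjugates is a proper closed set defined over $K$. Take $k$ so large that this union is defined over $k$.

Let $(z_1,\dots,z_N)$ be $k$-independent. Then $D$ does not vanish identically over any subtuple of length $m$. The product of $D$ over all these subtuples is therefore a nonzero polynomial on $\prod_i(T_{z_i}\mathbf X)^r$. Choose a $K$-rational point $(v_{ij})$ at which it does not vanish. By C.1, there are $k$-derivations with $\partial_jz_i=v_{ij}$.

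Put $e_i=(z_i,v_{i1},\dots,v_{ir})$. For each $m$-element set $I$, the evaluations at the points $e_i$, $i\in I$, form a basis of $V^*$. So there are $c_i^I$ with $\Lambda(f)=\sum_{i\in I}c_i^If(e_i)$ for all $f\in V$.

Given $g\in G$, put $\xi_j=g^{-1}\partial_jg$. By (C.1), $F(gz_i)=f_{g^*\omega,\xi}(e_i)$. Now (4.1) follows from (C.2). □

**C.3. Proof of Proposition 4.** If $\mathbf P=\mathbf G$, then $\Delta=1$ and Corollary 1 applies. Assume that $\mathbf P\ne\mathbf G$, and let $N$ be large.

*The fibre.* Apply Proposition 3 to $\mathbf P/\mathbf H$. It gives $m$, distinct points $z_1,\dots,z_N\in Po$, a function $F$ on $Po$, and coefficients $c_i^I$ with sum zero, such that
$$\sum_{i\in I}c_i^IF(pz_i)=\Delta(p)^{-a}\qquad(p\in P,\ |I|=m).$$

*The base.* Let $\eta$ be a volume form on $\mathfrak g/\mathfrak p$, viewed as a form on $\mathfrak g$. Extend $\eta^{\otimes a}$ to a left-invariant tensor field on $\mathbf G$. Apply Proposition 3 to $\mathbf G$ acting on itself, with $k$ so large that $\mathbf P$ is defined over $k$. It gives $m'$, a $k$-independent tuple $u_1,\dots,u_N\in G$, a function
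$$F'(g)=\eta^{\otimes a}(g^{-1}\partial'_1g,\dots,g^{-1}\partial'_{r'}g),$$
and coefficients $d_j^J$ such that $\sum_{j\in J}d_j^JF'(gu_j)=1$ for all $g\in G$ and $|J|=m'$. The numbers $m$ and $m'$ do not depend on $N$.

For $p\in P$ and a $k$-derivation $\partial$,
$$(gp)^{-1}\partial(gp)=\mathrm{Ad}(p^{-1})(g^{-1}\partial g)+p^{-1}\partial p,$$
and the last term lies in $\mathfrak p$. Hence $F'(gp)=F'(g)\Delta(p)^{-a}$.

*Composition.* Fix representatives $\sigma$ of the cosets in $G/P$. Each point of $X$ is uniquely of the form $\sigma z$ with $z\in Po$. Define $\Phi(\sigma z)=F'(\sigma)F(z)$. For $g=\sigma p$ and $|I|=m$,
$$\sum_{i\in I}c_i^I\Phi(gz_i)=F'(\sigma)\Delta(p)^{-a}=F'(g).\tag{C.3}$$

By independence, the $u_j$ lie in different cosets of $P$. So $U=\{u_jz_i:i,j\le N\}$ has $N^2$ points. Let $S\subseteq U$ have more than $(m+m')N$ points. Then at least $m'$ of the rows $\{u_jz_i:i\le N\}$ contain at least $m$ points of $S$. Choose a set $J$ of $m'$ such rows. For each $j\in J$, choose $m$ indices, forming a set $I_j$, with $u_jz_i\in S$ for $i\in I_j$. By (C.3),
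$$\sum_{j\in J}\sum_{i\in I_j}d_j^Jc_i^{I_j}\,\Phi(gu_jz_i)=\sum_{j\in J}d_j^JF'(gu_j)=1\qquad(g\in G).$$
The coefficients on the left sum to zero. By Lemma 2, $S$ is not Ramsey. For large $n$, take $N=\lceil\sqrt n\,\rceil$ and any $n$ points of $U$. □

## Appendix D. Proof of Theorem 1(B)

**Lemma 3.** *Let $H\subseteq Q\subseteq G$. If the action of $Q$ on $Qo$ is sparse, so is the action of $G$ on $X$.*

*Proof.* Let $S\subseteq Qo$, and take a finite colouring of $Qo$ with no monochromatic $Q$-copy of $S$. Fix representatives $\sigma$ of $G/Q$, and give $\sigma z$ the colour of $z\in Qo$. If $g=\sigma q$, then $gS$ has the same colours as $qS$. So $S$ is not Ramsey for $G$. □

I also need the following result of Borel and Tits (1971, Section 3).

**Borel–Tits theorem.** *Let $\mathbf V$ be a unipotent $K$-subgroup of a connected reductive $K$-group, in characteristic zero. There is a parabolic $K$-subgroup that contains the normalizer of $\mathbf V$ and whose unipotent radical contains $\mathbf V$.*

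Assume from now on that $X$ is not sparse. The goal is to find a dilation.

Let $\mathbf R$ be the unipotent radical of $\mathbf G$. A bar over a group or a Lie algebra denotes its image modulo $\mathbf R$. Apply the Borel–Tits theorem to the unipotent radical of $\bar{\mathbf H}$, and let $\mathbf P\subseteq\mathbf G$ be the preimage of the resulting parabolic subgroup. It is connected, contains $\mathbf H$, and may equal $\mathbf G$. Let $\mathbf U$ be its unipotent radical. The image $\mathbf H'$ of $\mathbf H$ in the reductive group $\mathbf P'=\mathbf P/\mathbf U$ has reductive identity component.

**D.1. The group $\mathbf H$ contains a Levi subgroup of $\mathbf P$.** Suppose that $\mathbf H'\ne\mathbf P'$. A connected reductive group acts on its Lie algebra with determinant one. So the identity component of $\mathbf H'$ acts on $\mathfrak p'/\mathfrak h'$ with determinant one. Some tensor power of a volume form on this space is therefore $\mathbf H'$-invariant.

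That power defines an invariant tensor field on $\mathbf P'/\mathbf H'$, which pulls back to a $\mathbf P$-invariant tensor field on $\mathbf P/\mathbf H$. Corollary 1 and Lemma 3 make $X$ sparse, a contradiction.

Thus $\mathbf H\mathbf U=\mathbf P$. The group $\mathbf H$ is an extension of $\mathbf P'$ by the unipotent group $\mathbf H\cap\mathbf U$. So it is connected, and a Levi $K$-subgroup $\mathbf L$ of $\mathbf H$ is also a Levi subgroup of $\mathbf P$. Moreover, $\mathbf P/\mathbf H\cong\mathbf U/(\mathbf H\cap\mathbf U)$ is affine.

**D.2. A forbidden relation among weights.** Let $\mathbf Z$ be the identity component of the centre of $\mathbf L$. Let $\Omega$ be the set of its weights on $\mathfrak p/\mathfrak h$, written additively. This set may be empty.

**Lemma 4.** *Let $\mathbf Q$ be a connected $K$-subgroup with $\mathbf P\subseteq\mathbf Q\subseteq\mathbf G$. Let $\Delta$ be the determinant of $\mathbf P$ on $\mathfrak q/\mathfrak p$. There are no nonnegative integers $n_\mu$, not all zero, with*
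$$\sum_{\mu\in\Omega}n_\mu\mu=-\Delta|_{\mathbf Z}.$$

*Proof.* Suppose that there are. The weight spaces $V_\mu$ of $\mathfrak p/\mathfrak h$ are $\mathbf L$-submodules. Put $d_\mu=\dim V_\mu$ and $a=\prod_\mu d_\mu$. Let $\eta_\mu$ be a volume form on $V_\mu$, composed with the projection onto $V_\mu$. Then
$$\omega_o=\bigotimes_{\mu\in\Omega}\eta_\mu^{\otimes an_\mu/d_\mu}$$
is a nonzero multilinear form of positive degree on $\mathfrak p/\mathfrak h$.

It satisfies $l^*\omega_o=\chi(l)\omega_o$ for a character $\chi$ of $\mathbf L$ with $\chi|_{\mathbf Z}=a\sum_\mu n_\mu\mu$. Since $\mathbf L=\mathbf Z[\mathbf L,\mathbf L]$, it follows that $\chi=\Delta^{-a}$ on $\mathbf L$.

Because $\mathbf P/\mathbf H$ is affine, evaluation at $o$ maps the regular fields of multilinear forms onto the multilinear forms at $o$. This map is $\mathbf L$-equivariant. By complete reducibility, $\omega_o$ extends to a tensor field with the same character.

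Proposition 4, applied to $\mathbf H\subsetneq\mathbf P\subseteq\mathbf Q$, shows that $Qo$ is sparse. By Lemma 3 so is $X$, a contradiction. □

**D.3. The images of $\mathbf H$ and $\mathbf P$ in $\bar{\mathbf G}$ agree.** Identify $\mathbf L$ with its image in $\bar{\mathbf G}$. Choose a maximal torus $\mathbf T$ of $\mathbf L$ defined over $K$. Over $\bar K$, choose a Borel subgroup $\mathbf B$ with $\mathbf T\subseteq\mathbf B\subseteq\bar{\mathbf P}$. This fixes the positive and simple roots of $\bar{\mathbf G}$.

Restrict to $\mathbf Z$ the simple roots that are not roots of $\mathbf L$. The restrictions are linearly independent. Call their set $\Pi$. Every weight of $\mathbf Z$ on $\bar{\mathfrak u}$ is a nonempty sum of elements of $\Pi$. So $\Pi$ consists of those weights of $\bar{\mathfrak u}$ that are not sums of two or more such weights. This description shows that $\Pi$ is Galois stable.

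Let $I$ be the set of elements of $\Pi$ that are weights of $\bar{\mathfrak p}/\bar{\mathfrak h}$. It is Galois stable. It is contained in $\Omega$, because $\bar{\mathfrak p}/\bar{\mathfrak h}$ is a quotient of $\mathfrak p/\mathfrak h$.

Suppose that $I\ne\varnothing$. Let $\bar{\mathbf Q}\supsetneq\bar{\mathbf P}$ be the standard parabolic subgroup obtained by adjoining the corresponding simple roots to those of $\mathbf L$. Its Lie algebra is the sum of $\bar{\mathfrak p}$ and the $\mathbf Z$-weight spaces of $\bar{\mathfrak g}$ whose weights lie in the span of $I$. This Lie algebra is Galois stable, so $\bar{\mathbf Q}$ is defined over $K$.

Let $\mathbf Q$ be its preimage in $\mathbf G$. Each weight of $\mathbf Z$ on $\mathfrak q/\mathfrak p$ is the negative of a nonempty sum of elements of $I$. Adding these weights with multiplicity gives a relation forbidden by Lemma 4.

Hence $I=\varnothing$. Then $\bar{\mathfrak h}$ contains $\mathfrak l$ and all simple root spaces. These generate $\bar{\mathfrak p}$, so $\bar{\mathbf H}=\bar{\mathbf P}$.

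**D.4. Construction of the dilation.** We now have $\mathfrak p/\mathfrak h\cong\mathfrak r/(\mathfrak r\cap\mathfrak h)$. Let $\Sigma$ be the set of weights of $\mathbf T$ on this space. Write $s_\alpha$ for the reflection in a root $\alpha$. I claim that
$$\mu\in\Sigma,\quad\alpha>0,\quad\langle\mu,\alpha^\vee\rangle>0\quad\Longrightarrow\quad s_\alpha\mu\in\Sigma.\tag{D.1}$$

Let $W$ be the associated graded space of the lower central series of $\mathfrak r$, over $\bar K$. The group $\mathbf R$ acts trivially on $W$, so $W$ is a $\bar{\mathbf G}$-module. Let $W'\subseteq W$ be the associated graded space of $\mathfrak r\cap\mathfrak h$. It is stable under $\bar{\mathbf H}$, which contains $\mathbf B$. The set of weights of $W/W'$ is $\Sigma$.

Put $n=\langle\mu,\alpha^\vee\rangle$, and let $e_\alpha$ be a root vector. By the representation theory of $\mathfrak{sl}_2$, the operator $e_\alpha^n$ maps the weight space $W_{s_\alpha\mu}$ onto $W_\mu$. If the first space lay in $W'$, so would the second. This proves (D.1).

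Let $\mathcal C$ be the open cone of real linear forms on the character lattice of $\mathbf T$ that are positive on $\Sigma$. By Lemma 4 with $\mathbf Q=\mathbf P$, no nontrivial nonnegative combination of $\Omega$ vanishes. By Gordan's theorem, some linear form is positive on $\Omega$. Composing it with restriction to $\mathbf Z$ shows that $\mathcal C\ne\varnothing$.

Suppose that $\nu\in\mathcal C$ and $\nu(\alpha)>0$ for a positive root $\alpha$. Then $\nu\circ s_\alpha\in\mathcal C$. To see this, let $\mu\in\Sigma$. If $\langle\mu,\alpha^\vee\rangle>0$, then $\nu(s_\alpha\mu)>0$ by (D.1). Otherwise,
$$\nu(s_\alpha\mu)=\nu(\mu)-\langle\mu,\alpha^\vee\rangle\nu(\alpha)\ge\nu(\mu)>0.$$

Let $\rho$ be half the sum of the positive roots. Replacing $\nu$ by $\nu\circ s_\alpha$ strictly decreases $\nu(\rho)$. The Weyl group is finite, so after finitely many replacements we reach $\nu\in\mathcal C$ with $\nu(\alpha)\le0$ for all positive roots. Since $\mathcal C$ is open, a small perturbation makes these inequalities strict.

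Every weight of $\mathbf T$ on $\mathfrak g/\mathfrak h$ either lies in $\Sigma$ or is a weight of $\mathfrak g/\mathfrak p$, and the latter are negative roots. So $\nu$ is positive on all of them. By Lemma 1, the geometry has a dilation. □
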